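\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}

\title{Gradient Noise Squares the Saddle Escape Time of Deep Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of depth $L\geq3$ initialized at a small scale $\varepsilon$ starts on a plateau, which gradient flow leaves after a time of order $\varepsilon^{-(L-2)}$. We prove that this law fails for stochastic gradient descent (SGD) once the network has biases. Sampling noise in the biases damps the readout at a rate that does not vanish with $\varepsilon$. As a result, for every sufficiently small step size, the plateau lasts $\Theta(\varepsilon^{-2(L-2)})$ steps as $\varepsilon\to0$. More generally, if the first $r$ hidden layers have scale $\varepsilon$ and the readout is small, escape takes $T_\star\varepsilon^{-2(r-1)}$ training examples to leading order. We identify $T_\star$ exactly, and it depends on neither the step size nor the batch size. Noise also replaces the input-output correlation that drives gradient flow by the correlation with whitened labels. The results hold for the discrete algorithm, at any width, for smooth activations and vector outputs. We locate the crossover to the gradient flow law and show that removing the biases restores that law.
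\end{abstract}

\section{Introduction}

A deep network whose weights start small can spend most of its training doing nothing visible. Its output and its gradient are both products of many small factors, so the loss stays at that of a constant predictor until the layers have grown together. The length of this plateau is the basic cost of small initialization.

For gradient flow the cost is well understood. A deep linear network with all layers at scale $\varepsilon$ waits for a time of order $\varepsilon^{-(L-2)}$, and the singular values of the input-output correlation decide what emerges first \citep{saxe,jacot}. Related descriptions exist for homogeneous networks and other architectures \citep{kumar,zhang}. \citet{rawal} established the law for smooth nonlinear networks with scalar output. If the first $r\geq3$ layers have scale $\varepsilon$, their escape time is $\Theta(\Gamma^{-1}\varepsilon^{-(r-2)})$, where $\Gamma=\|\E[yx]\|$. Their model has no biases. They observed agreement with SGD in experiments and left open when noise changes the timescale.

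There are reasons to expect that it does not. In a network without biases, the gradient noise near the origin is as small as the gradient, and a long plateau averages it away. Near strict saddles, moreover, noise is known to help escape \citep{ge,daneshmand}. On the other hand, noise can attract SGD to invariant sets of simpler networks \citep{chen}, it breaks the conservation of layer balance \citep{ziyin}, and it has been seen to lengthen a plateau experimentally \citep{sahasrabudhe}. \citet{corlouer} study its role in the saddle-to-saddle regime of deep linear networks. This leaves the question: \emph{How long does the first plateau last when an ordinary multilayer perceptron is trained by SGD?}

The answer turns on the biases, whose gradients are not attenuated by the small layers below them. The output bias keeps fluctuating however small $\varepsilon$ is, and the last hidden bias follows it. The correlation between the two acts on the readout as weight decay, at a rate proportional to the ratio of the step size $\eta$ to the batch size $B$. This rate does not depend on $\varepsilon$, whereas the rate at which the signal grows the network does. For small $\varepsilon$ the readout therefore cannot grow along with the other layers. It stays proportional to the signal that reaches it, and so every small layer enters the gradient twice.

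We turn this into a sharp law. Let the first $r\geq2$ hidden layers have scale $\varepsilon$, let the readout be small, and let $\tau$ be the number of steps until the loss has fallen by a fixed small amount. Theorem~\ref{thm:main} shows that, for small $\eta$ and all $\varepsilon$ below an explicit scale,
\[
B\tau\approx T_\star\,\varepsilon^{-2(r-1)},
\]
where $T_\star$ is the blow-up time of an explicit polynomial gradient flow. In numbers of steps, the comparison with gradient flow is as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
Initialization & Gradient flow law & SGD with biases\\
\midrule
All $L\geq3$ layers at scale $\varepsilon$ & $\eta^{-1}\varepsilon^{-(L-2)}$ & $B^{-1}\varepsilon^{-2(L-2)}$\\
First $r\geq3$ layers at scale $\varepsilon$, readout of fixed small norm & $\eta^{-1}\varepsilon^{-(r-2)}$ & $B^{-1}\varepsilon^{-(2r-2)}$\\
\bottomrule
\end{tabular}
\end{center}
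The plateau is thus measured in training examples, and to leading order a larger step size does not shorten it. The signal changes as well. Escape is driven by $\E[yy^\top]^{-1/2}\E[yx^\top]$, so with several outputs SGD can amplify a different direction from gradient flow.

The damping is an instance of the known implicit regularization of SGD \citep{blanc,damian,smith}. The closest rigorous description is that of \citet{li}, who use the theory of \citet{katzenberger} to follow SGD along a manifold of minimizers for $O(\eta^{-2})$ steps with an additive $o(1)$ error. That limit cannot detect an escape, because here the relevant weights tend to zero and the plateau can be arbitrarily longer than $\eta^{-2}$. Our main technical result is a change of variables whose errors are small \emph{relative to the vanishing signal}, uniformly in $\varepsilon$. It combines the transformation of \citet{doss} and \citet{sussmann} with correctors from the perturbed test function method \citep{kushner}. That a quickly relaxing readout squares a weak signal is familiar from two-timescale training \citep{bietti}. Here all layers share one step size, and the noise creates the separation of timescales.

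Section~\ref{sec:setup} fixes the model and Section~\ref{sec:damping} derives the damping. Section~\ref{sec:depth} states and proves the escape law. Section~\ref{sec:cross} treats the crossover to gradient flow, and Section~\ref{sec:discussion} discusses what remains open.

\section{Setup}\label{sec:setup}

The network has $L\geq3$ layers, hidden width $N$, inputs $x\in\R^d$ and outputs in $\R^m$:
\[
h_0=x,\qquad z_\ell=W_\ell h_{\ell-1}+b_\ell,\qquad h_\ell=\sigma(z_\ell)\quad(\ell<L),\qquad f=z_L.
\]
The activation is $C^\infty$, with $\sigma(0)=0$ and $\alpha\doteq\sigma'(0)>0$. Examples are $\tanh$, GELU, SiLU and the identity. The loss is $\cL=\frac12\E\|y-f(x)\|^2$. Each step draws $B$ independent examples and updates the vector $w$ of all weights and biases by
\[
w_{n+1}=w_n+\eta\,\overline{\partial_wf(x)^\top\big(y-f(x)\big)},
\]
where the bar denotes the batch average. Sampling with replacement from a finite dataset is a special case.

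\begin{assumption}\label{ass}
Fix $2\leq r\leq L-1$ and matrices $V_1,\dots,V_{L-1}$.
\begin{enumerate}[label=\alph*.]
\item The data are bounded, $\E y=0$, and $\Omega\doteq\E[yy^\top]\succ0$.
\item Initially all biases vanish, $W_\ell=\varepsilon V_\ell$ for $\ell\leq r$, and $W_\ell=V_\ell$ is invertible for $r<\ell<L$.
\item With $\Sigma_{yx}\doteq\E[yx^\top]$, we have $V_r\cdots V_1\Sigma_{yx}^\top\neq0$.
\end{enumerate}
\end{assumption}

Centering the labels is the same as starting the output bias at their mean. If $\Sigma_{yx}\neq0$, Gaussian matrices satisfy the conditions on the $V_\ell$ almost surely, and no sign condition on the initial overlap is needed. Following \citet{rawal} we call $r$ the critical depth, but we do not count the readout in it. Thus uniform initialization means $r=L-1$ and $\|W_L(0)\|=O(\varepsilon)$.

The initial loss is $\cL_0=\frac12\operatorname{tr}\Omega$, and the escape time is
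\[
\tau_\vartheta\doteq\min\{n:\cL(w_n)\leq\cL_0-\vartheta\}.
\]
Norms are Euclidean or Frobenius. We write $\Delta$ for the increment over one step and $\E_n$ for expectation given the past. Constants $c,C$ and those in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the data, the architecture, $B$ and the $V_\ell$, but never on $\eta$, $\varepsilon$ or $W_L(0)$. The symbols $O_P$ and $\Theta_P$ denote bounds in probability.

\section{Readout Damping}\label{sec:damping}

The mechanism is already visible in the scalar model $f=b_L+Ab_{L-1}$, which ignores its input. Put $e_n=\eta(y_n-f)$. One step adds $e_n$ to $b_L$ and multiplies $A\pm b_{L-1}$ by $1\pm e_n$. After $n$ steps these two combinations have been multiplied by
\[
\prod_{j<n}(1\pm e_j)=\exp\Big(\pm b_L(n)-\tfrac12\sum_{j<n}e_j^2+O(n\eta^3)\Big).
\]
The first-order terms add up to the output bias, which stays bounded. The second-order terms accumulate, so the readout decays at rate about $\eta^2\Omega/2$ per step.

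To extend this to the full network, we separate the response to the input $x=0$ from the rest. Set
\[
A\doteq W_L,\qquad \zeta\doteq z_{L-1}(0),\qquad X\doteq(A,\zeta),\qquad F\doteq f(0).
\]
Collect the lower parameters in $\theta=(\xi,\psi)$, where
\[
\xi\doteq(W_1,\dots,W_r,b_1,\dots,b_{r-1}),\qquad \psi\doteq\big((W_\ell-V_\ell)_{r<\ell<L},\,b_r,\dots,b_{L-2}\big).
\]
We have $\zeta=b_{L-1}+\phi(\theta)$ with $\phi\doteq W_{L-1}h_{L-2}(0)$, and $F=b_L+A\sigma(\zeta)$. Hence $(F,X,\theta)$ are smooth coordinates. The distance from the saddle is measured by $\omega\doteq\|X\|+\|\theta\|$. Since $b_L$ is updated to $(1-\eta)b_L+\eta\overline{(y-Ah_{L-1})}$, a fixed constant bounds $\|F\|$ until $\omega$ first exceeds one. We use this bound throughout.

Define
\[
U_\ell\doteq\alpha^{L-1-\ell}V_{L-1}\cdots V_{\ell+1},\qquad G\doteq\sum_{\ell=r}^{L-1}U_\ell U_\ell^\top\succeq I.
\]
The signal and the damping are the following maps into the space of pairs $(A,\zeta)$:
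\[
M(\xi)\doteq\big(\alpha^r\Sigma_{yx}(U_rW_r\cdots W_1)^\top,\,0\big),\qquad
\cD(A,\zeta)\doteq\frac{\alpha^2}{2B}\big(\Omega AG,\ (\operatorname{tr}\Omega)G\zeta\big).
\]
The map $M$ is homogeneous of degree $r$, and $\cD$ is symmetric and positive definite. In suitable variables, SGD ascends the potential
\[
\Psi(Z,\xi)\doteq\langle Z,M(\xi)\rangle-\tfrac\eta2\langle Z,\cD Z\rangle .
\]

\begin{proposition}\label{prop:normal}
There are smooth functions $Z$ and $\hat\theta=(\hat\xi,\hat\psi)$ of the parameters with the following properties whenever $\nu\doteq\omega+\sqrt\eta$ is sufficiently small. First,
\begin{equation}\label{eq:close}
\|Z\|\asymp\|X\|,\quad \|Z-X\|\lesssim\|F\|\|X\|,\quad \|\hat\xi-\xi\|\lesssim\|\zeta\|\|\xi\|,\quad \|\hat\psi-\psi\|\lesssim\|\zeta\|.
\end{equation}
Second, with $\rho\doteq\|\hat\xi\|$ and $q\doteq\eta+\|F\|^2$,
\begin{align}
\E_n\Delta(Z,\hat\xi)&=\eta\nabla\Psi(Z,\hat\xi)+(E_Z,E_\xi),\label{eq:drift}\\
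\|E_Z\|&\lesssim\eta\nu q\|Z\|+\eta(\nu+\|F\|)\rho^r,\label{eq:EZ}\\
\|E_\xi\|&\lesssim\eta(\nu+\|F\|)\|Z\|\rho^{r-1}+\eta q\|Z\|^2\rho,\label{eq:Exi}\\
\|\E_n\Delta\hat\psi\|&\lesssim\eta\|Z\|\rho^{r-1}+\eta q\|Z\|^2,\label{eq:Epsi}\\
\E_n\Delta\|F\|^2&\leq-\eta\|F\|^2+C\eta^2+C\eta\|Z\|^2\rho^{2r}.\label{eq:F}
\end{align}
Third, $\|\Delta F\|\lesssim\eta$ and
\begin{equation}\label{eq:inc}
\begin{gathered}
\|\Delta Z\|\lesssim\eta(\sqrt q\|Z\|+\rho^r),\qquad
\|\Delta\hat\xi\|\lesssim\eta(\|Z\|\rho^{r-1}+\sqrt q\|Z\|^2\rho),\\
\|\Delta\hat\psi\|\lesssim\eta(\|Z\|\rho^{r-1}+\sqrt q\|Z\|^2).
\end{gathered}
\end{equation}
\end{proposition}

\begin{proof}
We split a step into a part that passes through $F$ and a part that carries the input, and we choose the new variables to cancel the first part to leading order. Within this proof $\rho$ stands for $\|\xi\|$, which is equivalent by \eqref{eq:close}.

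\emph{Splitting the step.} Write $f(x)=F+Ag(x)$ with $g(x)=h_{L-1}(x)-h_{L-1}(0)$. Then $w_{n+1}=w^\circ+\eta s$, where
\[
w^\circ=w_n+\partial_wF^\top e,\qquad e=\eta\,\overline{(y-f)},\qquad s=\overline{\partial_w(Ag)^\top(y-f)}.
\]
We have $g=D_{L-1}W_{L-1}\cdots D_1W_1x$, where $D_\ell$ is the diagonal matrix of divided differences of $\sigma$ between $z_\ell(0)$ and $z_\ell(x)$. Each $D_\ell$ is smooth and equals $\alpha I+O(\omega)$. Differentiating this product gives
\begin{equation}\label{eq:s}
\begin{aligned}
\|s_A\|&\lesssim\rho^r,&\quad (\E_ns_A,0)&=M(\xi)+O\big((\omega+\|F\|)\rho^r\big),\\
\|s_\xi\|&\lesssim\|A\|\rho^{r-1},&\quad \E_ns_\xi&=\nabla_\xi\langle X,M(\xi)\rangle+O\big((\omega+\|F\|)\|A\|\rho^{r-1}\big).
\end{aligned}
\end{equation}
The other components of $s$ are $O(\|A\|\rho^r)$. Also $\|e\|\lesssim\eta$ and
\begin{equation}\label{eq:e}
\E_ne=-\eta F+O(\eta\|X\|\rho^r),\qquad \E_n[ee^\top]=\eta^2\big(\Omega/B+O(\omega+\|F\|)\big).
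\end{equation}

Put $v=\sigma'(\zeta)\odot A^\top e$ and $\mathsf G(\theta)=I+\partial\phi\,\partial\phi^\top$, so that $\mathsf G(0)=G$. The map $w\mapsto w^\circ$ adds $e$, $e\sigma(\zeta)^\top$, $v$ and $\partial\phi^\top v$ to $b_L$, $A$, $b_{L-1}$ and $\theta$, respectively. Therefore
\[
X^\circ=X+\mathsf Ve+O(\|X\|^2\|e\|^2),\qquad u\doteq F^\circ-F=He+O(\|X\|^2\|e\|^2).
\]
Here $\mathsf Ve=(e\sigma(\zeta)^\top,\mathsf Gv)$, and $H=\partial_wF\,\partial_wF^\top$ satisfies $H\succeq I$ and $H=I+O(\|X\|^2)$. The function $\phi$ depends on $\xi$ only through $W_rh_{r-1}(0)=O(\rho^2)$. Hence $\partial_\xi\phi$ and $\partial_\xi\mathsf G$ are $O(\rho)$, and $w\mapsto w^\circ$ preserves the set $\{\xi=0\}$.

\emph{The variable $Z$.} Define linear maps by
\[
J(e)X=\alpha\big(e\zeta^\top,\ GA^\top e\big),\qquad \mathsf Re=\mathsf VH^{-1}e-J(e)X.
\]
The map $\mathsf R$ is a smooth function of $(X,\mathsf G)$. It vanishes at $X=0$, and $\partial_X\mathsf R=O(\omega)$. Set
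\[
X_1=X-\mathsf RF,\qquad Z=\exp(-J(F))\,X_1 .
\]
This gives the first two claims of \eqref{eq:close}. Since $\mathsf Ve=J(u)X+\mathsf Ru+O(\eta^2\|X\|^3)$,
\begin{align*}
X_1^\circ&=(I+J(u))X_1+J(u)\mathsf RF-(\mathsf R^\circ-\mathsf R)(F+u)+O(\eta^2\|X\|^2)\\
&=(I+J(u))X_1+\mathsf B_1e+O(\omega\eta^2\|X\|),
\end{align*}
where $\mathsf B_1$ depends only on $w_n$ and $\|\mathsf B_1\|\lesssim\omega\|X\|\|F\|$.

Next consider $\Phi(F,u)=\exp(-J(F+u))(I+J(u))\exp(J(F))$. We have $\Phi(F,0)=I$ and $\Phi(0,u)=I-\frac12J(u)^2+O(\|u\|^3)$. When $u=tF$ all three factors commute, so $\Phi(F,tF)=I+O(t^2)$. Taylor expansion in $u$ thus gives
\[
\Phi(F,u)=I+\Phi_F[u]-\tfrac12J(u)^2+O\big((\|F\|+\|u\|)\|u\|^2\big),
\]
with $\Phi_F$ linear, $\|\Phi_F\|\lesssim\|F\|$ and $\Phi_F[F]=0$. Put $\mathsf Be=\Phi_F[He]Z+\exp(-J(F))\mathsf B_1e$. Then
\begin{equation}\label{eq:Zcirc}
\begin{gathered}
Z^\circ-Z=\mathsf Be-\tfrac12J(e)^2Z+O\big((\omega+\|F\|+\eta)\eta^2\|X\|\big),\\
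\|\mathsf B\|\lesssim\|X\|\|F\|,\qquad \|\mathsf BF\|\lesssim\omega\|X\|\|F\|^2.
\end{gathered}
\end{equation}
Direct computation gives $J(e)^2(A,\zeta)=\alpha^2(ee^\top AG,\|e\|^2G\zeta)$. By \eqref{eq:e},
\begin{equation}\label{eq:J2}
\tfrac12\E_nJ(e)^2=\eta^2\big(\cD+O(\omega+\|F\|)\big).
\end{equation}

\emph{The variable $\hat\theta$.} Let $Q(\theta)=\partial\phi^\top\mathsf G^{-1}$. Under $w\mapsto w^\circ$, the function $\theta-Q\zeta$ changes by
\[
\partial\phi^\top v-Q\mathsf Gv-\partial Q[\partial\phi^\top v]\zeta+O(\|v\|^2)=\mathsf Pe+O(\|X\|^2\|e\|^2).
\]
The first two terms cancel, so $\|\mathsf P\|\lesssim\|A\|\|\zeta\|$. Set $\hat\theta=\theta-Q\zeta-\mathsf PH^{-1}F$. The last term removes $\mathsf Pe$. Because $\mathsf PH^{-1}$ vanishes to second order in $X$, while $X$ and $\theta$ move by $O(\|X\|\|e\|)$, we obtain
\begin{equation}\label{eq:thetacirc}
\hat\theta^\circ-\hat\theta=\mathsf B'e+O(\|X\|^2\|e\|^2),\qquad\|\mathsf B'\|\lesssim\|X\|^2\|F\|.
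\end{equation}
Both terms are smooth and vanish to these orders for every $\xi$, so their $\xi$-derivatives obey the same bounds. Their $\xi$-components vanish on $\{\xi=0\}$ and therefore carry an extra factor $\rho$. Likewise $\hat\theta-\theta$ vanishes at $\zeta=0$, and its $\xi$-component vanishes at $\xi=0$. This completes \eqref{eq:close}.

\emph{Adding the signal.} By \eqref{eq:s}, the displacement $\eta s$ changes $\zeta$, $\psi$, $\mathsf G$ and $F$ by $O(\eta\|X\|\rho^r)$. Using the definition of $Z$ and the vanishing properties just noted, it changes
\begin{align*}
Z&\quad\text{by}\quad\eta(s_A,0)+O\big(\eta(\nu+\|F\|)\rho^r\big),\\
\hat\xi&\quad\text{by}\quad\eta s_\xi+O(\eta\omega\|X\|\rho^{r-1}),\\
\hat\psi&\quad\text{by}\quad O(\eta\|X\|\rho^{r-1}).
\end{align*}
Adding these to \eqref{eq:Zcirc} and \eqref{eq:thetacirc} gives \eqref{eq:inc}. Now take conditional expectations using \eqref{eq:s}, \eqref{eq:e} and \eqref{eq:J2}, and replace $(X,\xi)$ by $(Z,\hat\xi)$ using \eqref{eq:close}. Since $\eta\|F\|\leq\sqrt\eta\,q$, this gives \eqref{eq:drift}--\eqref{eq:Epsi}. Finally, \eqref{eq:F} follows from $\Delta F=He+O(\eta^2+\eta\|X\|\rho^r)$, from \eqref{eq:e} and from $H\succeq I$.
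\end{proof}

At a fixed step size the plateau can be so long that $F$ makes excursions of order one. We therefore cannot assume that $q$ stays of order $\eta$. The next lemma absorbs these excursions.

\begin{lemma}\label{lem:V}
For a small constant $\kappa>0$ and sufficiently small $\nu$, the function $\cV\doteq\|Z\|^2(1+\kappa\|F\|^2)$ lies between $\|Z\|^2$ and $2\|Z\|^2$ and satisfies
\begin{align}
\E_n\Delta\cV&\leq-2c\eta q\cV+C\eta\|Z\|\rho^r+C\eta^2\rho^{2r}\leq-c\eta q\cV+C'\rho^{2r},\label{eq:V}\\
|\Delta\cV|&\lesssim\eta\sqrt q\|Z\|^2+\eta\|Z\|\rho^r+\eta^2\rho^{2r}.\label{eq:dV}
\end{align}
\end{lemma}
\begin{proof}
Let $c_0$ be the least eigenvalue of $\cD$. Proposition~\ref{prop:normal} gives
\[
\E_n\Delta\|Z\|^2\leq(-2c_0\eta^2+C\nu\eta q)\|Z\|^2+C\eta\|Z\|\rho^r+C\eta^2\rho^{2r}.
\]
It also bounds $|\Delta\|Z\|^2|$ by the right side of \eqref{eq:dV}, and $|\Delta\|F\|^2|$ by $C\eta\sqrt q$. The product rule now yields \eqref{eq:dV}. Together with \eqref{eq:F}, it yields
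\[
\E_n\Delta\cV\leq\big(-(2c_0-C\kappa)\eta^2-\kappa\eta\|F\|^2+C\nu\eta q\big)\|Z\|^2+C\eta\|Z\|\rho^r+C\eta^2\rho^{2r}.
\]
Choose $\kappa$ small and then $\nu$ small. The second inequality in \eqref{eq:V} follows from Young's inequality and $q\geq\eta$.
\end{proof}

\section{Critical Depth}\label{sec:depth}

\subsection{Escape Law}

While $\rho^{r-1}\ll\eta$, the variable $Z$ relaxes much faster than the small layers move. It should therefore stay near the maximizer $\eta^{-1}\cD^{-1}M$ of $\Psi$. Substituting this into \eqref{eq:drift} cancels the step size and leaves a drift $\frac12\nabla\langle M,\cD^{-1}M\rangle=B\nabla\cE$ per step, where
\[
\cE(\xi)\doteq\alpha^{2r-2}\big\|G^{-1/2}U_rW_r\cdots W_1\Sigma_{yx}^\top\Omega^{-1/2}\big\|^2 .
\]
Accordingly, let $\xi^\star$ be the maximal solution of
\begin{equation}\label{eq:flow}
\dot\xi^\star=\nabla\cE(\xi^\star),\qquad\xi^\star(0)=(V_1,\dots,V_r,0,\dots,0),
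\end{equation}
and let $T_\star$ be its lifetime. The function $\cE$ is homogeneous of degree $2r$ and is positive at $\xi^\star(0)$. By Euler's identity and Cauchy--Schwarz, $\cE/\|\xi^\star\|^{2r}$ is nondecreasing, and the derivative of $\|\xi^\star\|^{2-2r}$ is $-4r(r-1)\cE/\|\xi^\star\|^{2r}$. Hence $T_\star$ is finite, and $\|\xi^\star\|\to\infty$ at $T_\star$.

\begin{theorem}[Escape law for SGD]\label{thm:main}
Under Assumption~\ref{ass} there is $\vartheta_0>0$ such that, for every $\vartheta\in(0,\vartheta_0]$ and $\delta>0$, there is $\delta_0>0$ with the following property. Put $a\doteq\varepsilon+\|W_L(0)\|$. If
\[
\eta\leq\delta_0,\qquad a\leq\delta_0,\qquad a\,\varepsilon^{r-2}\leq\delta_0\eta,
\]
then with probability at least $1-\delta$,
\[
(1-\delta)\,T_\star\,\varepsilon^{-2(r-1)}\leq B\tau_\vartheta\leq(1+\delta)\,T_\star\,\varepsilon^{-2(r-1)}.
\]
\end{theorem}

There is no lower bound on $\varepsilon$, so the step size may be held fixed as $\varepsilon\to0$. Under uniform initialization the third condition is $\varepsilon^{L-2}\ll\eta$, and the exponent is $2(L-2)$. For $r\geq3$ the readout may also have a fixed small norm. It then decays before the small layers have moved, and the exponent $r-2$ of gradient flow becomes $2r-2$. For three small layers, a delay of order $\varepsilon^{-1}$ becomes one of order $\varepsilon^{-4}$.

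\subsection{Signal Scale}

The labels enter \eqref{eq:flow} only through $\Sigma_{yx}^\top\Omega^{-1}\Sigma_{yx}$, so no invertible linear transformation of the labels changes $T_\star$. Let $\Gamma_1\geq\Gamma_2\geq\cdots$ be the singular values of $\Omega^{-1/2}\Sigma_{yx}$, with right singular vectors $e_i$. For scalar labels, $\Gamma_1^2=\|\E[yx]\|^2/\E[y^2]$. For white inputs, the $\Gamma_i$ are the canonical correlations of $x$ and $y$.

\begin{corollary}\label{cor:orth}
If $V_1^\top V_1=I$ and $V_2,\dots,V_{L-1}$ are orthogonal, then
\[
T_\star=\frac{1+\alpha^2+\cdots+\alpha^{2(L-1-r)}}{4(r-1)\,\alpha^{2L-4}\,\Gamma_1^2}.
\]
At time $T<T_\star$, the first layer of $\xi^\star$ has gain $\big(1-\Gamma_i^2T/(\Gamma_1^2T_\star)\big)^{-1/(2r-2)}$ along $e_i$.
\end{corollary}
\begin{proof}
Here $\cE=k\sum_i\Gamma_i^2\|W_r\cdots W_1e_i\|^2$ with $k=\alpha^{2L-4}/\sum_{j<L-r}\alpha^{2j}$. Put $e_{\ell,i}=V_\ell\cdots V_1e_i$. The matrices $W_\ell=V_\ell+\sum_i(\varsigma_i-1)e_{\ell,i}e_{\ell-1,i}^\top$ solve \eqref{eq:flow} when $\dot\varsigma_i=2k\Gamma_i^2\varsigma_i^{2r-1}$ and $\varsigma_i(0)=1$. Integrating gives both claims.
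\end{proof}

For example, a $\tanh$ network with scalar output and uniform orthogonal initialization escapes after approximately
\[
\frac{\E[y^2]}{4(L-2)\,\|\E[yx]\|^2}\;\varepsilon^{-2(L-2)}
\]
examples. Lemma~\ref{lem:plateau} below shows that the weights themselves follow \eqref{eq:flow}. If $\Gamma_1>\Gamma_2$ in Corollary~\ref{cor:orth}, the first layer therefore aligns with $e_1$ during the plateau. Suppose that the inputs are white, $y_2=x_2$, and $y_1$ is $2x_1$ plus independent noise. The largest singular value of $\Sigma_{yx}$ belongs to $x_1$, but the direction that SGD amplifies is $x_2$.

\subsection{Proof of Theorem~\ref{thm:main}}

We first follow SGD until the small layers have grown by a large constant factor, which accounts for almost all of the time. We then show that growth continues through every larger scale until the loss drops.

\begin{lemma}\label{lem:plateau}
Consider any sequence of parameters along which $\delta_0\doteq\max(\eta,a,a\varepsilon^{r-2}/\eta)\to0$. Fix $0<T<T_\star$ and put $n_1=\lfloor T\varepsilon^{2-2r}/B\rfloor$. Then, in probability,
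\[
\max_{n\leq n_1}\big\|\hat\xi_n/\varepsilon-\xi^\star(Bn\varepsilon^{2r-2})\big\|\to0,\qquad\max_{n\leq n_1}\omega_n\to0.
\]
Moreover $\|Z_{n_1}\|=O_P(\varepsilon^r/\eta)$.
\end{lemma}
\begin{proof}
Put $\mathbf w=\hat\xi/\varepsilon$ and $\mathbf z=\varepsilon^{r-2}Z/\eta$. Initially $Z=(W_L(0),0)$ and $\hat\theta=\theta$. Stop at $n_1$, or earlier if $\|\mathbf w\|>1+\max_{[0,T]}\|\xi^\star\|$ or $\max(\omega,\|\mathbf z\|)>\sqrt{\delta_0}$. All sums run up to this stopping time, before which $\rho\lesssim\varepsilon$ and $\nu\leq2\sqrt{\delta_0}$.

Summing \eqref{eq:F} and \eqref{eq:V}, and applying the maximal inequality to the nonnegative supermartingale $\cV_n+C\varepsilon^{2r}(n_1-n)$, gives
\begin{equation}\label{eq:p1}
\E\sum q\lesssim\eta n_1,\qquad\E\sum\eta q\|Z\|^2\lesssim a^2,\qquad\max\|Z\|=O_P(a).
\end{equation}
We also need a first moment. Let $\beta=\varepsilon^r/\eta\leq\varepsilon$. By concavity and \eqref{eq:V},
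\[
\E_n\Delta\sqrt{\cV+\beta^2}\leq-\tfrac c2\eta q(\|Z\|-\beta)+C\eta\varepsilon^r .
\]
Summing this and using \eqref{eq:p1} yields
\begin{equation}\label{eq:p2}
\E\sum q\|Z\|\lesssim a/\eta+n_1\varepsilon^r\lesssim\varepsilon^{2-r}.
\end{equation}

Write $M'$ for the Jacobian of $M$. In the rescaled variables, \eqref{eq:drift} reads
\[
\E_n\Delta\mathbf z=\varepsilon^{2r-2}M(\mathbf w)-\eta^2\cD\mathbf z+E_{\mathbf z},\qquad
\E_n\Delta\mathbf w=\eta^2M'(\mathbf w)^\top\mathbf z+E_{\mathbf w}.
\]
Insert \eqref{eq:p1} and \eqref{eq:p2} into \eqref{eq:EZ}, \eqref{eq:Exi} and \eqref{eq:inc}, using $\eta\leq q$ and $\|F\|\leq q/\sqrt\eta$. We find
\[
\E\sum\big(\|E_{\mathbf z}\|+\|E_{\mathbf w}\|+\|\Delta\mathbf z\|^2+\|\Delta\mathbf w\|^2\big)\lesssim\sqrt{\delta_0},\qquad\E\sum\|\E_n\Delta\mathbf w\|\lesssim1 .
\]
Now set $\check{\mathbf w}=\mathbf w+M'(\mathbf w)^\top\cD^{-1}\mathbf z$. The two terms $\eta^2M'^\top\mathbf z$ cancel in its drift, leaving
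\[
\E_n\Delta\check{\mathbf w}=B\varepsilon^{2r-2}\nabla\cE(\mathbf w)+O\big(\|E_{\mathbf z}\|+\|E_{\mathbf w}\|+\|\mathbf z\|\|\E_n\Delta\mathbf w\|+\E_n\|\Delta(\mathbf z,\mathbf w)\|^2\big).
\]
The summed error tends to zero in mean, and so does the quadratic variation of $\check{\mathbf w}$. Also $\max\|\check{\mathbf w}-\mathbf w\|\lesssim\max\|\mathbf z\|=O_P(\delta_0)$. The inequalities of Doob and Gronwall give the convergence of $\mathbf w$ up to the stopping time.

By \eqref{eq:Epsi} and \eqref{eq:inc}, the total drift of $\hat\psi$ has mean $O(\varepsilon+a^2)$ and its quadratic variation has mean $O(a^2)$. Thus $\max\omega=O_P(a)$, and the probability of stopping early tends to zero.

Finally, iterate \eqref{eq:V} on the event of not having stopped, and put $\chi=\varepsilon^{r-1}/\eta\leq\delta_0$. The expectation of $\cV_{n_1}$ on that event is at most $C(a^2\exp(-c/\chi^2)+\varepsilon^2\chi^2)$. Since $a\leq\varepsilon/\chi$, this is $O(\varepsilon^2\chi^2)$.
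\end{proof}

About $\log(1/\varepsilon)$ doublings of $\rho$ remain, so we need failure probabilities that are summable over dyadic scales. For a radius $R$, define
\[
\chi\doteq R^{r-1}/\eta,\qquad\lambda\doteq1+1/\chi,\qquad t\doteq\lambda R^{1-r}=R^{1-r}+\eta R^{2-2r}.
\]
Damping dominates when $\chi\ll1$, and a doubling will take $O(t/\eta)$ steps. Write $S\doteq\langle Z,M(\hat\xi)\rangle$. We assign a scale $[P]$ to each of the following observables $P$:
\begin{center}
\begin{tabular}{lc}
\toprule
$P$ & $[P]$\\
\midrule
a coordinate of $\hat\xi$ & $R$\\
a coordinate of $Z$ & $\lambda R$\\
a product of two coordinates of $\hat\xi$, or of two coordinates of $Z$ & $R^2$\\
$S$ & $\lambda R^{r+1}=R^{r+1}+\eta R^2$\\
\bottomrule
\end{tabular}
\end{center}

\begin{lemma}\label{lem:scale}
Fix $K\geq1$ and $\delta>0$, and let $\omega_0$, $R$ and $\eta$ be sufficiently small. Consider a run of at most $Kt/\eta$ steps between two stopping times. Suppose each step starts from a state with $\rho\leq KR$, $\|Z\|\leq KR\min(1,\sqrt\chi)$ and $\omega\leq\omega_0$. Then, with conditional probability at least $1-C_{K,\delta}\sqrt{\eta R}$, the variable $\hat\psi$ moves by at most $C_KR$, and
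\[
\Big|P_{n'}-P_n-\eta\sum_{n\leq j<n'}\langle\nabla P,\nabla\Psi\rangle_j\Big|\leq\delta[P]
\]
for every listed $P$ and all $n\leq n'$ in the run.
\end{lemma}
\begin{proof}
Constants may depend on $K$. Summing over the run, put
\[
I_1=\sum\eta q\|Z\|^2,\qquad I_2=\sum\eta\|Z\|R^r,\qquad I_3=\sum\eta q .
\]
If $\chi\geq1$, then $t\leq2R^{1-r}$ and $I_2\lesssim R^2$. If $\chi<1$, there are $O(R^{2-2r})$ steps, and Cauchy--Schwarz gives $I_2\lesssim R\sqrt{I_1}$. Let $\mathcal M_\cV$ and $\mathcal M_F$ be the martingale parts of $\cV$ and $\|F\|^2$ over the run. Sum the first inequality of \eqref{eq:V}, and sum \eqref{eq:F}. Since $tR^{2r}=R^2(R^{r-1}+\eta)$ and $\eta t\leq\lambda^2$, we get
\begin{equation}\label{eq:budget}
I_1+I_2\leq CR^2+C'\mathcal M_\cV,\qquad I_3\leq C\lambda^2+\mathcal M_F .
\end{equation}
In particular $\E(I_1+I_2)\lesssim R^2$ and $\E I_3\lesssim\lambda^2$. By Proposition~\ref{prop:normal},
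\begin{equation}\label{eq:qv}
\sum\|\Delta Z\|^2\lesssim\eta(I_1+R^2),\qquad\sum\|\Delta\hat\theta\|^2\lesssim\eta R(I_1+I_2),\qquad\sum(\Delta\|F\|^2)^2\lesssim\eta I_3 .
\end{equation}

Give $\cV$, $\|F\|^2$ and $\hat\psi$ the scales $R^2$, $\lambda^2$ and $R$. By \eqref{eq:qv} and \eqref{eq:dV}, the variance of each martingale part, divided by its squared scale, is at most a constant times
\begin{itemize}
\item $\eta R$ for $\hat\xi$, $\hat\psi$ and the quadratic observables of $\hat\xi$;
\item $\eta\min(1,\chi)$ for $\cV$ and the quadratic observables of $Z$, by the assumed bound on $\|Z\|$;
\item $\eta\lambda^{-2}+\eta R$ for $Z$, $S$ and $\|F\|^2$.
\end{itemize}
Each is $O(\sqrt{\eta R})$, because $\eta\lambda^{-2}\leq\eta\min(1,\chi)=\min(\eta,R^{r-1})$. By Doob's inequality, with the stated probability all these martingales stay below $\delta/4$ times their scales.

On that event, \eqref{eq:budget} gives $I_1+I_2\lesssim R^2$ and $I_3\lesssim\lambda^2$. The total drift of $\hat\psi$ is then $O(I_2/R+I_1)=O(R)$. Put $\nu_0=\omega_0+\sqrt\eta+\sqrt R$. By \eqref{eq:EZ}, \eqref{eq:Exi} and Cauchy--Schwarz,
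\begin{align*}
\sum\big(\|Z\|\|E_Z\|+R\|E_\xi\|\big)&\lesssim\nu_0(I_1+I_2)+R^r\sqrt{tI_1}\lesssim\nu_0R^2,\\
\sum\|E_Z\|&\lesssim\nu_0\sqrt{I_1I_3}+R^r\big(\nu_0t+\sqrt{tI_3}\big)\lesssim\nu_0\lambda R .
\end{align*}
So the drift errors contribute $O(\nu_0[P])$ to each observable. The second-order Taylor terms contribute $O(\eta[P])$ by the bounds leading to \eqref{eq:qv}. Taking $\nu_0$ small finishes the proof.
\end{proof}

The signal must also remain comparable to $\rho^r$. As in \citet{rawal}, this follows from approximate layer balance \citep{du}. Let $\Pi$ project onto $\ker\Sigma_{yx}$, and let $\cN(\xi)$ be the list of quadratic quantities
\[
W_{\ell+1}^\top W_{\ell+1}-W_\ell W_\ell^\top\quad(\ell<r),\qquad\|W_1\Pi\|^2,\qquad\|b_\ell\|^2\quad(\ell<r).
\]
For every $Z$, the vector field $\nabla_\xi\langle Z,M(\xi)\rangle$ conserves $\cN$. Indeed, $M$ depends only on $W_r\cdots W_1\Sigma_{yx}^\top$. If $\cN(\xi)=0$, then $(W_r\cdots W_1)^\top(W_r\cdots W_1)=(W_1^\top W_1)^r$. If in addition $M(\xi)=0$, this forces $W_1\Sigma_{yx}^\top=0$, hence $W_1=0$ and $\xi=0$. By compactness and homogeneity, there is $c_1>0$ such that
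\begin{equation}\label{eq:shape}
\|\cN(\xi)\|\leq c_1\|\xi\|^2\quad\Longrightarrow\quad\|M(\xi)\|\geq c_1\|\xi\|^r .
\end{equation}

\begin{lemma}\label{lem:exit}
There are constants $\vartheta_0,\delta_1,C>0$ such that the following holds for small $\eta$. Suppose that at a stopping time $\omega\leq\delta_1$, $\rho=\rho_0>0$ and
\[
\|\cN(\hat\xi)\|\leq\tfrac18c_1\rho_0^2,\qquad\|Z\|\leq\rho_0\min\big(1,\sqrt{\chi(\rho_0)}\big),\qquad\Psi\geq-\delta_1(\rho_0^{r+1}+\eta\rho_0^2).
\]
Then, with conditional probability at least $1-C\sqrt\eta$, the loss reaches $\cL_0-\vartheta_0$ within $Ct(\rho_0)/\eta$ further steps.
\end{lemma}
\begin{proof}
The constants are chosen in this order: $C_1$ and $C_2$ large, then $\delta$, $\omega_0$, a final radius $R_*$, and $\delta_1$, each small given the previous ones. Let $\bar\rho$ be the running maximum of $\rho$. For each $R=2^j\rho_0\leq R_*$, epoch $j$ consists of the steps that start with $\bar\rho\in[R,2R)$. We stop as soon as one of the following fails:
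\begin{enumerate}[label=(\roman*)]
\item $\|Z\|\leq R\min(4,C_2\sqrt\chi)$;
\item the current epoch has lasted at most $C_1t/\eta$ steps;
\item $\rho\geq\bar\rho/2$;
\item $\|\cN\|\leq c_1\rho^2$ and $\omega\leq\omega_0$.
\end{enumerate}
One step changes $\rho$ by $O(\eta R)$, so no epoch is skipped. The conclusion of Lemma~\ref{lem:scale} holds in all epochs except with probability $\sum_jC\sqrt{\eta\,2^j\rho_0}\lesssim\sqrt\eta$. Put $Y=\rho^2/r$ and let $\triangle$ denote the change over any part of an epoch. By Euler's identity, that lemma gives
\begin{align}
\triangle Y&=2\eta\textstyle\sum S+O(\delta R^2),\label{eq:a}\\
\triangle(Y-\|Z\|^2)&=2\eta^2\textstyle\sum\langle Z,\cD Z\rangle+O(\delta R^2),\label{eq:b}\\
\triangle S&\geq\eta\textstyle\sum\big(\|M\|^2-\eta\langle\cD Z,M\rangle\big)-\delta\lambda R^{r+1},\label{eq:c}\\
\triangle\Psi&\geq-C\delta\lambda R^{r+1},\qquad\triangle\cN=O(\delta R^2).\label{eq:d}
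\end{align}
The constants here do not depend on $C_1$ or $C_2$, and errors from earlier epochs sum geometrically. We show that none of (i)--(iv) fails.

\emph{Condition (i).} By \eqref{eq:b}, $\|Z\|^2\leq Y+\rho_0^2+C\delta R^2<16R^2$. This settles the epochs with $\chi\geq1$, provided $C_2\geq4$.

In an epoch with $\chi<1$, put $\beta=R\chi=R^r/\eta$ and take $C_0\geq4$ large. If $\cV\geq C_0\beta^2$, Lemma~\ref{lem:V} gives $\E_n\Delta\cV\leq-c\eta q\cV/2$ and $|\Delta\cV|\lesssim\eta\sqrt q\,\cV$. With $p=\lceil\eta^{-1/2}\rceil$ it follows that
\[
\E_n\cV_{n+1}^p\leq\big(1-cp\eta q/2+Cp^2\eta^2q\big)\cV_n^p\leq\cV_n^p .
\]
If instead $\cV<C_0\beta^2$, its next value is at most $2C_0\beta^2$. In both cases $\E_n\Delta\cV^p\leq(2C_0\beta^2)^p$. The epoch has $O((\eta\chi)^{-2})$ steps, and the contributions of earlier epochs sum geometrically. Take $C_2^2=4C_0$. By the maximal inequality, $\cV$ exceeds $C_2^2R^2\chi$ by the end of epoch $j$ with probability at most
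\[
2^{-p(j+1)}+C(\eta\chi)^{-2}(\chi/2)^p,
\]
where the first term accounts for the initial value. Summed over the epochs with $\chi<1$, this is $O(\eta)$. We discard that event.

\emph{Condition (ii).} By \eqref{eq:b}, $\eta^2\sum\|Z\|^2\lesssim R^2$. Young's inequality in \eqref{eq:c}, together with $|S|\lesssim R^{r+1}$, gives
\[
\eta\sum\|M\|^2\lesssim R^{r+1}+\eta R^2=tR^{2r}.
\]
By (iii), (iv) and \eqref{eq:shape}, $\|M\|\gtrsim R^r$. Hence the epoch has at most $C't/\eta$ steps, with $C'$ independent of $C_1$. Take $C_1=2C'$.

\emph{Condition (iii).} The value $\bar\rho$ was attained in the current epoch, and we compare with that time. If $C_2^2\chi\leq1/(4r)$, then (i) and \eqref{eq:b} give $Y\geq3\bar\rho^2/(4r)-C\delta R^2$. Otherwise $\lambda\leq1+4rC_2^2$. In that case \eqref{eq:d} gives $S\geq\Psi\geq-C\delta\lambda R^{r+1}$, so by \eqref{eq:a} the decrease of $Y$ is at most $CC_1\delta\lambda^2R^2$. For small $\delta$, both cases give $\rho>\bar\rho/2$.

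\emph{Condition (iv).} By \eqref{eq:d}, $\|\cN\|\leq c_1\rho_0^2/8+C\delta R^2<c_1\bar\rho^2/4$. Lemma~\ref{lem:scale} and \eqref{eq:close} give $\omega\lesssim\delta_1+R_*$, which is below $\omega_0$ by the choice of constants.

Thus all epochs are completed, in $O(t(\rho_0)/\eta)$ steps in total. It remains to evaluate the loss. Since $\E y=0$,
\begin{equation}\label{eq:loss}
\cL=\cL_0-\E\langle y,Ag\rangle+\tfrac12\E\|F+Ag\|^2,\qquad\E\langle y,Ag\rangle=S+O\big((\omega+\|F\|)\|Z\|\rho^r\big).
\end{equation}
In the last two epochs $R\asymp R_*$ and, for small $\eta$, $\lambda\leq2$. By \eqref{eq:a}, the first of them has at least $c/(\eta R)$ steps. By \eqref{eq:a} and (ii), $S\geq cR^{r+1}/C_1$ at some step of the second.

Over these two epochs, \eqref{eq:qv} shows that $\mathcal M_F$ has variance $O(\eta)$. So $\max|\mathcal M_F|\leq R_*^{2r+2}$ except with probability $O(\eta)$. Iterating \eqref{eq:F} and summing by parts then gives
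\[
\|F\|^2\lesssim\exp(-c/R)+\eta+R^{2r+2}\lesssim R^{2r+2}
\]
throughout the last epoch. At the step found above, \eqref{eq:loss} yields
\[
\cL\leq\cL_0-\big(c/C_1-C\omega_0-CR^{r+1}\big)R^{r+1}.
\]
The bracket is at least $c/(2C_1)$ and $R>R_*/2$, which defines $\vartheta_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to show that $B\varepsilon^{2r-2}\tau_\vartheta\to T_\star$ in probability along every sequence as in Lemma~\ref{lem:plateau}. Fix $T<T_\star$. Up to step $n_1$ we have $\max\omega\to0$ in probability, so \eqref{eq:loss} gives $\tau_\vartheta>n_1$ with probability tending to one.

For the upper bound, take $T$ close to $T_\star$, so that $\Lambda=\|\xi^\star(T)\|$ is large. The flow \eqref{eq:flow} conserves $\cN$, so we may assume $\|\cN(\xi^\star(T))\|\leq c_1\Lambda^2/16$. At step $n_1$, Lemma~\ref{lem:plateau} gives $\rho/\varepsilon\to\Lambda$. With $\chi=\varepsilon^{r-1}/\eta\to0$, it also gives $\|Z\|=O_P(\varepsilon\chi)$ and hence $|\Psi|=O_P(\eta\varepsilon^2\chi^2)$. The hypotheses of Lemma~\ref{lem:exit} therefore hold with probability tending to one. By that lemma, again with probability tending to one,
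\[
T\leq B\varepsilon^{2r-2}\tau_\vartheta\leq T+C\Lambda^{2-2r}+C\chi .
\]
The constant $C$ does not depend on $T$, and $\Lambda\to\infty$ as $T\uparrow T_\star$.
\end{proof}

\section{Crossover to Gradient Flow}\label{sec:cross}

The same estimates show that both ingredients, noise and biases, are needed. For a statement free of sign conditions we start the readout at zero. There are then $r+1$ small layers, and the gradient flow law predicts $\eta^{-1}\varepsilon^{-(r-1)}$ steps.

\begin{proposition}\label{prop:cross}
Let Assumption~\ref{ass} hold with $W_L(0)=0$, and fix a sufficiently small $\vartheta>0$. As $\eta$ and $\varepsilon$ tend to zero at arbitrary relative rates,
\[
\tau_\vartheta=\Theta_P\big(\eta^{-1}\varepsilon^{-(r-1)}+\varepsilon^{-2(r-1)}\big).
\]
If the biases are removed from the network, then $\tau_\vartheta=\Theta_P\big(\eta^{-1}\varepsilon^{-(r-1)}\big)$.
\end{proposition}
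\begin{proof}
Pass to a subsequence along which $\eta\varepsilon^{1-r}\to\mu\in[0,\infty]$. The case $\mu=\infty$ is Theorem~\ref{thm:main}. For finite $\mu$, apply Lemma~\ref{lem:scale} with $R=\varepsilon$, large $K$ and arbitrarily small $\delta$. By Gronwall's inequality, $(Z,\hat\xi)/\varepsilon$ converges in probability, in the time $n\eta\varepsilon^{r-1}$ and on compact intervals of existence, to the gradient ascent of
\[
\Psi_\mu=\langle Z,M(\xi)\rangle-\tfrac\mu2\langle Z,\cD Z\rangle
\]
started from $(0,\xi^\star(0))$. This gives the lower bound.

Along this flow, $\Psi_\mu$ starts at zero with derivative $\|M\|^2>0$ and is nondecreasing. The function $Y=\|\xi\|^2/r$ satisfies $\dot Y\geq2\Psi_\mu$, the difference $Y-\|Z\|^2$ is nondecreasing, and $\cN$ is constant. Hence $\|\xi\|$ is unbounded and $\|Z\|^2\leq\|\xi\|^2/r$. Once $\|\xi\|$ is large, the hypotheses of Lemma~\ref{lem:exit} hold with room to spare, and that lemma gives the upper bound.

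Without biases, $F=\zeta=0$ and the step is just $\eta s$. By \eqref{eq:s}, the estimates \eqref{eq:drift}--\eqref{eq:Epsi} and \eqref{eq:inc} hold with $Z=X$, $\hat\theta=\theta$, $\cD=0$ and $q=0$. The proofs of Lemmas~\ref{lem:scale} and~\ref{lem:exit} then apply with $\chi=\infty$ and $\lambda=1$. Indeed $I_1=I_3=0$, $I_2\lesssim R^2$, every relative variance is $O(\eta R)$, and Lemma~\ref{lem:V} is not needed. The argument above with $\mu=0$ concludes.
\end{proof}

With biases, raising the step size thus shortens the plateau only until $\eta\asymp\varepsilon^{r-1}$. Beyond that point, the faster motion is cancelled by the stronger damping. The second statement is consistent with the agreement between SGD and gradient flow that \citet{rawal} report for their model.

\section{Discussion and Conclusion}\label{sec:discussion}

\subsection{Summary of Contributions}

We determined the length of the first plateau of SGD in deep networks with biases. Critical depth still sets the exponent, but that exponent is $2r-2$, which under uniform initialization is twice the value for gradient flow. To leading order the plateau lasts a fixed number of examples, determined by the correlation of the inputs with whitened labels. The limits of small step size and small initialization therefore do not commute. Under uniform initialization, noise takes over once $\eta\gg\varepsilon^{L-2}$, a threshold that falls exponentially with depth.

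\subsection{Scope and Limitations}

The results concern squared loss, bounded data, smooth activations and a nonzero input-output correlation. Width, dimension, depth and batch size are fixed, and we have not tracked the dependence of $\delta_0$ on them. The readout must start with small norm, although for $r\geq3$ that norm need not depend on $\varepsilon$. A large readout could move the upper layers appreciably while it decays, and we do not treat that case. The direction in Corollary~\ref{cor:orth} is the one amplified during the plateau. The weights may rotate further in the last epochs, where damping is weak. We report no experiments.

\subsection{Open Questions}

The next question is what noise does to later plateaus. A mode that has already been learned transmits fluctuations of order one, much as a bias does, and it does so at both ends of the network. This suggests that SGD may delay later modes even more than the first, including in networks without biases. We have not proved this.

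It is also open how the law changes under cross-entropy, momentum, adaptive methods or sampling without replacement, and what replaces it when $\E[yx^\top]=0$. In each case, one must compare the rate at which the signal grows the small layers with the rate at which noise damps the readout.

\begin{thebibliography}{99}
\small
\bibitem[Bietti et~al.(2023)]{bietti} A.~Bietti, J.~Bruna, and L.~Pillaud-Vivien. On learning Gaussian multi-index models with gradient flow. arXiv:2310.19793, 2023.
\bibitem[Blanc et~al.(2020)]{blanc} G.~Blanc, N.~Gupta, G.~Valiant, and P.~Valiant. Implicit regularization for deep neural networks driven by an Ornstein--Uhlenbeck like process. \emph{COLT}, 2020.
\bibitem[Chen et~al.(2023)]{chen} F.~Chen, D.~Kunin, A.~Yamamura, and S.~Ganguli. Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks. \emph{NeurIPS}, 2023.
\bibitem[Corlouer et~al.(2026)]{corlouer} G.~Corlouer, A.~Semler, A.~Strang, and A.~Gietelink Oldenziel. Stochastic gradient descent in the saddle-to-saddle regime of deep linear networks. arXiv:2604.06366, 2026.
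\bibitem[Damian et~al.(2021)]{damian} A.~Damian, T.~Ma, and J.~D. Lee. Label noise SGD provably prefers flat global minimizers. \emph{NeurIPS}, 2021.
\bibitem[Daneshmand et~al.(2018)]{daneshmand} H.~Daneshmand, J.~Kohler, A.~Lucchi, and T.~Hofmann. Escaping saddles with stochastic gradients. \emph{ICML}, 2018.
\bibitem[Doss(1977)]{doss} H.~Doss. Liens entre \'equations diff\'erentielles stochastiques et ordinaires. \emph{Ann. Inst. H. Poincar\'e B}, 13, 1977.
\bibitem[Du et~al.(2018)]{du} S.~S. Du, W.~Hu, and J.~D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. \emph{NeurIPS}, 2018.
\bibitem[Ge et~al.(2015)]{ge} R.~Ge, F.~Huang, C.~Jin, and Y.~Yuan. Escaping from saddle points: Online stochastic gradient for tensor decomposition. \emph{COLT}, 2015.
\bibitem[Jacot et~al.(2021)]{jacot} A.~Jacot, F.~Ged, B.~\c{S}im\c{s}ek, C.~Hongler, and F.~Gabriel. Saddle-to-saddle dynamics in deep linear networks: Small initialization training, symmetry, and sparsity. arXiv:2106.15933, 2021.
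\bibitem[Katzenberger(1991)]{katzenberger} G.~S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. \emph{Ann. Probab.}, 19, 1991.
\bibitem[Kumar and Haupt(2025)]{kumar} A.~Kumar and J.~Haupt. Learning neural networks by neuron pursuit. arXiv:2509.12154, 2025.
\bibitem[Kushner(1984)]{kushner} H.~J. Kushner. \emph{Approximation and Weak Convergence Methods for Random Processes}. MIT Press, 1984.
\bibitem[Li et~al.(2022)]{li} Z.~Li, T.~Wang, and S.~Arora. What happens after SGD reaches zero loss? A mathematical framework. \emph{ICLR}, 2022.
\bibitem[Rawal and DeWeese(2026)]{rawal} D.~Rawal and M.~R. DeWeese. A theory of saddle escape in deep nonlinear networks. arXiv:2605.01288, 2026.
\bibitem[Sahasrabudhe(2026)]{sahasrabudhe} M.~Sahasrabudhe. Marginals before conditionals. arXiv:2603.10074, 2026.
\bibitem[Saxe et~al.(2014)]{saxe} A.~M. Saxe, J.~L. McClelland, and S.~Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. \emph{ICLR}, 2014.
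\bibitem[Smith et~al.(2021)]{smith} S.~L. Smith, B.~Dherin, D.~G.~T. Barrett, and S.~De. On the origin of implicit regularization in stochastic gradient descent. \emph{ICLR}, 2021.
\bibitem[Sussmann(1978)]{sussmann} H.~J. Sussmann. On the gap between deterministic and stochastic ordinary differential equations. \emph{Ann. Probab.}, 6, 1978.
\bibitem[Zhang et~al.(2026)]{zhang} Y.~Zhang, A.~Saxe, and P.~E. Latham. Saddle-to-saddle dynamics explains a simplicity bias across neural network architectures. \emph{ICLR}, 2026. arXiv:2512.20607.
\bibitem[Ziyin et~al.(2023)]{ziyin} L.~Ziyin, H.~Li, and M.~Ueda. Noise balance and stationary distribution of stochastic gradient descent. arXiv:2308.06671, 2023.
\end{thebibliography}

\end{document}
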